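\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\rc}{r_{\rm c}}
\newcommand{\tm}{\tau_{\max}}
\newcommand{\ut}{\underline{t}}

\title[Lipschitz margin of event/self-triggered feedback]
{The Exact Lipschitz Margin of Event/Self-triggered Bounded Feedback on Hilbert Spaces, and Plants for Which Fast Time-triggered Sampling Misses It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Event-triggered control, infinite-dimensional systems, noncompact feedback, self-triggered control, stability radius}

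\begin{document}

\begin{abstract}
How large a Lipschitz perturbation can a stabilizing feedback withstand when it is sampled with a positive minimum inter-event time, and does it help to let the state decide when to sample? We study this question for bounded control and feedback operators on complex Hilbert spaces, without any compactness assumption. Perturbations may depend on time, and the margin is measured in the limit where the upper bound of inter-event times tends to zero. First, we prove that event-triggering and self-triggering have the same margin. It is the smaller of the stability radius of the continuous-time loop and a high-frequency stability radius of the uncontrolled plant. Next, we show that sampling according to the state can be indispensable. For one system of four transport equations, perturbed through a specified channel, every Lipschitz constant is tolerated by a suitable self-triggering mechanism. In contrast, each sufficiently fast state-independent schedule is destabilized by a time-varying linear perturbation whose norm is bounded by an absolute constant.
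\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the robustness of infinite-dimensional feedback loops whose input is updated only at discrete times. In time-triggered control these times are fixed in advance. In event-triggered control \cite{Tabuada} they are decided by watching the state, and in self-triggered control \cite{Anta} each of them is computed from earlier samples. For a finite-dimensional linear plant, fast periodic sampling comes arbitrarily close to the stability margin of the continuous-time loop, so the purpose of triggering is to save transmissions. Even this saving may vanish in the worst case, as Antunes and Hespanha \cite{AH} showed for the $\ell_2$ gain of discrete-time systems.

In infinite dimensions, Logemann, Rebarber, and Townley \cite{LRT} proved that fast periodic sampling preserves exponential stability when the control operator is bounded and the feedback operator is compact. It need not do so in general \cite{LRT,RT}. For compact feedback, Wakaiki and Sano constructed event-triggering mechanisms with a positive minimum inter-event time \cite{WS1}, and then event/self-triggering mechanisms that tolerate small Lipschitz perturbations \cite{WS2}. Katz and Mironchenko \cite{KM} also combine compact feedback with small nonlinearities. Noncompact feedback is treated by Baudouin and Ervedoza \cite{BE} for skew-adjoint generators, and by Baloul et al.\ \cite{BBELL} for general ones. These two works exclude Zeno behavior. In \cite{BBELL}, a uniform minimum inter-event time is obtained when the monitored dynamics has a bounded generator, and an example is given in which no stabilizing rule has one.

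We take up the system of \cite{WS2},
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+BFx(t_k)+\phi\big(t,x(t)\big),\quad t_k\le t<t_{k+1};\qquad x(0)=x^0 .
\end{equation}
Here $A$ generates a strongly continuous semigroup on a complex Hilbert space, $B$ and $F$ are bounded, and $A+BF$ generates an exponentially stable semigroup. The unknown map $\phi(t,\cdot)$ vanishes at $0$ and has Lipschitz constant $L$. Unlike \cite{WS2}, we allow $F$ to be noncompact and $\phi$ to depend on time, and we ask for the exact range of $L$.

Let $L_{\rm event}$ be the supremum of those $L$ for which event-triggering mechanisms, with an arbitrarily small upper bound and some positive lower bound of inter-event times, stabilize \eqref{eq:plant} exponentially for all such $\phi$. Define $L_{\rm self}$ and $L_{\rm time}$ in the same way. Our first result, Theorem~\ref{thm:margin}, is
\begin{equation}\label{eq:main}
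L_{\rm self}=L_{\rm event}=\min\{\rc,r_\infty\},
\end{equation}
where, with $m(S):=\inf\{\|Sv\|:v\in\dom(S),\ \|v\|=1\}$,
\begin{equation}\label{eq:radii}
\rc:=\inf_{\re s\ge0}m(sI-A-BF),\qquad
r_\infty:=\lim_{R\to\infty}\ \inf_{\re s\ge0,\ |\im s|\ge R}m(sI-A).
\end{equation}
The number $\rc$ is the complex stability radius \cite{HP,PT} of the continuous-time loop. The number $r_\infty\in[0,\infty]$ depends on the uncontrolled plant alone; high-frequency resolvent bounds of this kind are studied in \cite{BBS}. Remark~2.13 of \cite{WS2} observes that the event-triggering mechanism of that paper may be more robust than its self-triggering one. By \eqref{eq:main}, the two classes do not differ in margin.

The difficulty in \eqref{eq:main} is the following. Far below the sampling rate the loop behaves like $A+BF$. Far above it, once aliasing is suppressed, the loop behaves like $A$. In between it may be unstable. One can place the sampling rate in a frequency band that the state hardly occupies, but the perturbation refills that band. The rate must therefore keep moving, and each move may switch a part of the state from one dynamics to the other. Our mechanism always chooses the new band \emph{inside} the previous one. A single cut-off frequency, which is known only afterwards, then describes the loop over a long time interval.

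Our second result is that this use of the state cannot be replaced by faster sampling. For a family of coupled transport equations with parameter $\Lambda\ge1$, Theorem~\ref{thm:gap} gives
\[
L_{\rm self}\asymp\Lambda^{-1},\qquad L_{\rm time}\asymp\Lambda^{-2}.
\]
If the perturbation is confined to one channel, the gap is infinite for a single plant (Corollary~\ref{cor:infinite}). The negative statements cover all schedules with inter-event times at most $10^{-3}$, including nonuniform ones whose rate tends to infinity. They use time-varying perturbations that depend on the schedule.

Three tools in the proofs are classical: the pigeonhole principle over scales (see \cite{Tao}), random sampling as a remedy for aliasing \cite{SS}, and weighted Fourier estimates for differential inequalities \cite{AN}. The observation that a held input has little effect on high frequencies underlies the counterexamples cited above. To our knowledge, the nested choice of bands, the formula \eqref{eq:main}, and the separation from time-triggered sampling are new.

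Section~\ref{sec:margin} constructs the self-triggering mechanism and proves \eqref{eq:main}. Section~\ref{sec:example} is devoted to the transport equations. There we also show that the usual threshold rules, with a short waiting time or checking period, can miss the margin \eqref{eq:main}.

\subsection*{Notation}
We write $\mathbb N_0:=\{0,1,\dots\}$ and $\mathbb R_+:=[0,\infty)$. The bounded linear operators from $X$ to $Y$ form the space $\mathcal B(X,Y)$, and $\mathcal B(X):=\mathcal B(X,X)$. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants. For a square integrable function $f$ from a bounded interval $J$ to a Hilbert space, we set
\[
\widehat f(s):=(2\pi)^{-1/2}\int_Je^{-st}f(t)\,dt,\qquad
\|f\|_\sigma^2:=\int_Je^{-2\sigma t}\|f(t)\|^2dt .
\]
By Plancherel's theorem, $\|f\|_\sigma$ is the $L^2$ norm of $\omega\mapsto\widehat f(\sigma+i\omega)$.

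\section{Lipschitz margin of event/self-triggering mechanisms}\label{sec:margin}

We first define the mechanisms and their margins. We then construct a self-triggering mechanism for each $L<\min\{\rc,r_\infty\}$, and finally show that this range cannot be enlarged.

\subsection{Plant dynamics and preliminaries}

\begin{assumption}\label{as}
The spaces $X$ and $U$ are complex Hilbert spaces, $A$ generates a strongly continuous semigroup $T(t)$ on $X$, $B\in\mathcal B(U,X)$, and $F\in\mathcal B(X,U)$. With $K:=BF$, the semigroup generated by $A+K$ is exponentially stable.
\end{assumption}

This assumption is in force in the whole section. It implies $\rc>0$.

Let $\Phi_L$ be the set of maps $\phi:\mathbb R_+\times X\to X$ that are strongly measurable in $t$ and satisfy
\[
\phi(t,0)=0,\qquad\|\phi(t,\xi_1)-\phi(t,\xi_2)\|\le L\|\xi_1-\xi_2\|\qquad\forall t\ge0,\ \forall\xi_1,\xi_2\in X .
\]
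A \emph{sampling sequence} is a sequence $0=t_0<t_1<\cdots$ tending to infinity. We write $\ut:=t_k$ for $t\in[t_k,t_{k+1})$. Given a sampling sequence and $\phi\in\Phi_L$, the contraction principle yields a unique $x\in C(\mathbb R_+,X)$ with
\begin{equation}\label{eq:mild}
x(t)=T(t)x^0+\int_0^tT(t-s)\Big(Kx(\underline s)+\phi\big(s,x(s)\big)\Big)ds .
\end{equation}

\begin{definition}[Mechanisms]
An \emph{event-triggering mechanism} assigns a sampling sequence to each $x\in C(\mathbb R_+,X)$, in such a way that the sampling times in $[0,t]$ depend only on $x|_{[0,t]}$. It is \emph{self-triggering} if each $t_{k+1}$ is a function of $x(t_0),\dots,x(t_k)$. It is \emph{time-triggering} if the sequence does not depend on $x$.
\end{definition}

For each mechanism, the closed-loop solution is constructed uniquely from \eqref{eq:mild}, one inter-event interval after another.

\begin{definition}[Lipschitz margin]
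A mechanism \emph{tolerates} $L\ge0$ if there are $\Gamma,\gamma>0$ such that its closed-loop solutions satisfy
\begin{equation}\label{eq:ES}
\|x(t)\|\le\Gamma e^{-\gamma t}\|x^0\|\qquad\forall t\ge0
\end{equation}
for all $x^0\in X$ and $\phi\in\Phi_L$. The margin $L_{\rm event}$ is the supremum of all $L$ with the following property: for every $\tm>0$, there exist $\theta>0$ and an event-triggering mechanism with inter-event times in $[\theta,\tm]$ that tolerates $L$. We put $\sup\emptyset:=0$. The margins $L_{\rm self}$ and $L_{\rm time}$ are defined likewise.
\end{definition}

Clearly $L_{\rm time}\le L_{\rm self}\le L_{\rm event}$. We begin with bounds that hold for all sampling sequences. Choose $M\ge1$ and $\sigma_0\ge0$ with $\|T(t)\|\le Me^{\sigma_0t}$, and set
\[
\sigma_1:=\sigma_0+M(\|K\|+L)+1 .
\]

\begin{lemma}\label{lem:growth}
There is $C>0$, depending only on $A$, $K$, and $L$, such that for all sampling sequences and all $\phi\in\Phi_L$,
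\begin{align}
\|x(t)\|&\le Me^{\sigma_1(t-t_k)}\|x(t_k)\|,&&t\ge t_k,\label{eq:growth}\\
\|x(t)-T(t-s)x(s)\|&\le C(t-s)\|x(t_k)\|,&&t_k\le s\le t\le t_k+1.\label{eq:short}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:mild}, the function $f(t):=\sup_{t_k\le s\le t}e^{-\sigma_0(s-t_k)}\|x(s)\|$ satisfies
\[
f(t)\le M\|x(t_k)\|+M(\|K\|+L)\int_{t_k}^tf(s)\,ds .
\]
Gronwall's inequality gives \eqref{eq:growth}. Inserting this bound in the variation of constants formula on $[s,t]$ gives \eqref{eq:short}.
\end{proof}

The Fourier argument below yields an estimate containing both the initial and the terminal state. The next lemma removes the terminal state, provided that the estimate holds for a whole range of weights.

\begin{lemma}\label{lem:seq}
Let $\delta,\gamma>0$ and $H\ge1$. There is $\Gamma_0$, independent of $p\in\mathbb N$, with the following property. Suppose that $\lambda_0,\dots,\lambda_p\ge0$ satisfy $\lambda_l\le Me^{\sigma_1(l-k)\delta}\lambda_k$ and
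\begin{equation}\label{eq:twosided}
\sum_{i=k}^le^{-2\sigma i\delta}\lambda_i^2\le H\big(e^{-2\sigma k\delta}\lambda_k^2+e^{-2\sigma l\delta}\lambda_l^2\big)
\end{equation}
for all $0\le k<l\le p$ and $\sigma\in[-\gamma,\sigma_1]$. Then $\lambda_p\le\Gamma_0e^{-\gamma p\delta}\lambda_0$.
\end{lemma}

\begin{proof}
Put $q:=(1-1/(2H))^{-1}>1$. Call $\sigma'$ \emph{good} if there is $M'\ge1$, independent of $p$ and of the sequence, such that $\lambda_l\le M'e^{\sigma'(l-k)\delta}\lambda_k$ whenever $k\le l$. The number $\sigma_1$ is good. We show that if $\sigma'\le\sigma_1$ is good, then so is every $\sigma\in[-\gamma,\sigma']$ with $e^{2(\sigma'-\sigma)\delta}\le\sqrt q$. Finitely many such steps reach $-\gamma$.

The numbers $u_i:=e^{-2\sigma i\delta}\lambda_i^2$ satisfy
\begin{equation}\label{eq:slow}
u_{l+i}\le M'^2q^{i/2}u_l .
\end{equation}
Fix $i_0\in\mathbb N$ with $q^{i_0/2}>2HM'^2$. We claim that $u_l\le2Hu_k$ for $k\le l\le p-i_0$. If this fails, then $l>k$, $u_l>0$, and $U_j:=u_k+\dots+u_j>2Hu_k$ for all $j\ge l$. For these $j$, \eqref{eq:twosided} gives $u_j\ge U_j/(2H)$, and hence $U_j\ge qU_{j-1}$. Therefore $u_{l+i_0}\ge q^{i_0}u_l/(2H)$, which contradicts \eqref{eq:slow}.

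For $l>p-i_0$, we apply \eqref{eq:slow} starting from the index $\max\{k,p-i_0\}$. Thus $u_l\le2HM'^2q^{i_0/2}u_k$ for all $k\le l$, and $\sigma$ is good.
\end{proof}

\subsection{Self-triggering mechanism employing nested frequency bands}

Fix $L\ge0$ and $r$ with $L<r<\min\{\rc,r_\infty\}$. Since $s\mapsto m(sI-S)$ is $1$-Lipschitz for every operator $S$, there are $\gamma,R>0$ such that, for $\re s\ge-\gamma$,
\begin{align}
m(sI-A-K)&\ge r,\label{eq:low}\\
m(sI-A)&\ge r\qquad\text{if }|\im s|\ge R.\label{eq:high}
\end{align}
The mechanism has three parameters,
\[
\delta\in(0,1],\qquad p\in\mathbb N,\qquad N\in\mathbb N\ \text{ with }\ N\ge\max\{2,\,p/\delta^3\}.
\]
In this subsection, $C$ denotes constants that depend only on $A$, $K$, $L$, $r$, and $\gamma$. In particular, they are independent of $\delta$, $p$, and $N$.

We first choose a sequence of time scales. Given positive integers $n_j$, let $P_j$ be the orthogonal projection in $L^2([0,\delta],X)$ that replaces a function by its mean on each of $n_j$ equal subintervals.

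\begin{lemma}\label{lem:scales}
There are integers $n_0=1,n_1,n_2,\dots$ and numbers $\Omega_j\ge R$ such that $N^2n_j$ divides $n_{j+1}$ and, for all $j\in\mathbb N_0$, $\sigma\in[-\gamma,\sigma_1]$, and $f\in L^2([0,\delta],X)$,
\begin{align}
\int_{|\omega|>\Omega_j}\|\widehat f(\sigma+i\omega)\|^2d\omega&\le N^{-2}\|f\|_{L^2}^2&&\text{if }P_jf=f,\label{eq:tail}\\
\int_{|\omega|\le\Omega_j}\|\widehat f(\sigma+i\omega)\|^2d\omega&\le N^{-2}\|f\|_{L^2}^2&&\text{if }P_{j+1}f=0.\label{eq:head}
\end{align}
\end{lemma}

\begin{proof}
Let $n_j$ be given. If $P_jf=f$, integration over each subinterval shows that $\|\widehat f(\sigma+i\omega)\|\le c\|f\|_{L^2}/|\omega|$, with $c$ independent of $f$, $\sigma$, and $\omega$. Hence \eqref{eq:tail} holds for a large $\Omega_j$.

If $P_{j+1}f=0$, we may subtract from $e^{-st}$ its value at the left end of each subinterval. This gives
\[
\|\widehat f(s)\|\le|s|\,e^{|\re s|}\,n_{j+1}^{-1}\|f\|_{L^2}.
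\]
Hence \eqref{eq:head} holds when $n_{j+1}$ is a large multiple of $N^2n_j$.
\end{proof}

The ranges of the $P_j$ increase with $j$. For $\alpha<\beta$, we regard $(P_\beta-P_\alpha)g$ as the content of $g$ in the band $[\alpha,\beta]$. When this content is small, suitable samples of $g$ have almost the same effect on the plant as the slow part $P_\alpha g$.

\begin{lemma}\label{lem:sample}
Let $\xi\in X$ and $g(t):=T(t)\xi$ for $t\in[0,\delta]$. Suppose that $\alpha<\beta$ and
\begin{equation}\label{eq:gap}
\|(P_\beta-P_\alpha)g\|_{L^2}\le N^{-2}\|g\|_{L^2}.
\end{equation}
Put $n:=Nn_\alpha$ and $h:=\delta/n$. Then there are times
\[
\tau_0=0,\qquad\tau_i\in[ih,\,ih+h/N]\quad(1\le i<n),\qquad\tau_n=\delta
\]
such that, with $\underline s:=\tau_i$ for $s\in[\tau_i,\tau_{i+1})$, the function
\[
v(t):=\int_0^tT(t-s)K\big[g(\underline s)-(P_\alpha g)(s)\big]ds
\]
satisfies
\begin{equation}\label{eq:alias}
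\|v(\delta)\|^2+\|v\|_{L^2}^2\le CN^{-1}\|\xi\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\tau_1,\dots,\tau_{n-1}$ independently and uniformly in the windows $W_i:=[ih,ih+h/N]$. Set $I_i:=[ih,(i+1)h)$. We have $g(\underline s)=g(\tau_i)$ on $I_i\setminus W_i$, and the union of $I_0$ and all windows has measure at most $2\delta/N$. Moreover, $g$ and $P_\alpha g$ are bounded by $C\|\xi\|$. Up to an error of norm at most $C\|\xi\|/N$, the vector $v(t)$ therefore equals
\[
\sum_{i=1}^{n-1}\int_{I_i\cap[0,t]}T(t-s)K\big[g(\tau_i)-(P_\alpha g)(s)\big]ds .
\]

The function $P_\alpha g$ is constant on $I_i$. Since $N^2n_\alpha$ divides $n_\beta$, the functions $g$ and $P_\beta g$ have the same mean on $W_i$. Hence the bracket is equal to
\[
\big(g(\tau_i)-\mathbb E\,g(\tau_i)\big)+c_i,
\]
where $c_i$ is the mean of $(P_\beta-P_\alpha)g$ on $W_i$. By \eqref{eq:gap},
\[
\sum_ih\|c_i\|\le N\|(P_\beta-P_\alpha)g\|_{L^1}\le C\|\xi\|/N .
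\]
The centered terms contribute a sum of independent random vectors with mean zero, each of norm at most $Ch\|\xi\|$. As $X$ is a Hilbert space, the second moment of this sum is at most $Cnh^2\|\xi\|^2\le C\|\xi\|^2/N$.

Thus $\mathbb E\|v(t)\|^2\le C\|\xi\|^2/N$ for every $t\in[0,\delta]$. So \eqref{eq:alias} holds in expectation, and hence for some choice of the times.
\end{proof}

We now define the mechanism. Divide time into \emph{blocks} of length $\delta$, and group these into \emph{epochs} of $p$ blocks. The start of every block is a sampling time. The procedure begins afresh in each epoch, so we describe it on $[0,p\delta]$. Put $[\alpha_{-1},\beta_{-1}]:=[0,N^{4p}]$. At time $k\delta$, where $0\le k<p$, the controller receives $x_k:=x(k\delta)$, forms $g_k(t):=T(t)x_k$ for $t\in[0,\delta]$, and takes two steps.
\begin{enumerate}
\item[(S1)] It cuts $[\alpha_{k-1},\beta_{k-1}]$ into $N^4$ intervals of equal length. Among them it selects an interval $[\alpha_k,\beta_k]$ that minimizes $\|(P_{\beta_k}-P_{\alpha_k})g_k\|_{L^2}$.
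\item[(S2)] It schedules samples at the times $k\delta+\tau_i$, where the $\tau_i$ are provided by Lemma~\ref{lem:sample} for $(\xi,\alpha,\beta)=(x_k,\alpha_k,\beta_k)$.
\end{enumerate}
The $N^4$ projections compared in (S1) are mutually orthogonal. Hence \eqref{eq:gap} holds, and (S2) is possible. Whenever there are several choices, we fix one in advance. The result is a self-triggering mechanism, and it does not use $\phi$.

\begin{lemma}\label{lem:key}
There are $\delta_0\in(0,1]$ and $C_0\ge1$, independent of $\delta$, $p$, and $N$, such that the following holds for $\delta\le\delta_0$. Under {\rm(S1)--(S2)}, for all $x^0\in X$ and $\phi\in\Phi_L$, the numbers $\lambda_k:=\|x(k\delta)\|$, $0\le k\le p$, satisfy \eqref{eq:twosided} with $H=C_0/\delta$.
\end{lemma}

\begin{proof}
Fix $\sigma\in[-\gamma,\sigma_1]$ and $0\le k_1<k_2\le p$. All functions below are restricted to $J:=[k_1\delta,k_2\delta)$. Set
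\[
\nu_k:=e^{-\sigma k\delta}\|x_k\|,\qquad S^2:=\delta\sum_{k=k_1}^{k_2}\nu_k^2 .
\]
The Cauchy--Schwarz inequality and $N\ge p/\delta^3$ give
\begin{equation}\label{eq:sum}
N^{-1/2}\sum_{k_1\le k<k_2}\nu_k\le\delta S .
\end{equation}
We split the trajectory at one frequency, apply \eqref{eq:low} below it and \eqref{eq:high} above it, and then return to the samples $x_k$.

1. For $t$ in the $k$th block, put
\begin{gather*}
g(t):=g_k(t-k\delta),\qquad v(t):=v_k(t-k\delta),\\
g_{\rm lo}(t):=(P_{\alpha_k}g_k)(t-k\delta),\qquad g_{\rm hi}(t):=(g_k-P_{\beta_k}g_k)(t-k\delta),
\end{gather*}
where $v_k$ is the function of Lemma~\ref{lem:sample}. Also put
\[
w(t):=\phi\big(t,x(t)\big),\qquad d(t):=K\big(x(\ut)-g(\ut)\big).
\]
By \eqref{eq:short}, \eqref{eq:gap}, \eqref{eq:alias}, and \eqref{eq:sum},
\begin{equation}\label{eq:small}
\|x-g\|_\sigma+\|d\|_\sigma+\|g-g_{\rm lo}-g_{\rm hi}\|_\sigma+\|v\|_\sigma\le C\delta S .
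\end{equation}

The last interval selected in the epoch has the form $[j,j+1]$. Let $\Omega:=\Omega_j$. Since the intervals are nested, $\alpha_k\le j<j+1\le\beta_k$ for \emph{every} $k$. Thus \eqref{eq:tail} applies to each $P_{\alpha_k}g_k$, and \eqref{eq:head} applies to each $g_k-P_{\beta_k}g_k$, with the same $\Omega$. Summing over the blocks and using \eqref{eq:sum}, we obtain
\begin{equation}\label{eq:split}
\|\widehat g_{\rm lo}(\sigma+i\,\cdot)\|_{L^2(|\omega|>\Omega)}+\|\widehat g_{\rm hi}(\sigma+i\,\cdot)\|_{L^2(|\omega|\le\Omega)}\le C\delta S .
\end{equation}

2. On the $k$th block, $y:=x-v$ is a mild solution of
\[
\dot y=Ay+Kg_{\rm lo}+w+d .
\]
It starts at $x_k$ and ends at $x_{k+1}-v_k(\delta)$. Hence, for $s=\sigma+i\omega$, we have $\widehat y(s)\in\dom(A)$ and
\[
(sI-A)\widehat y=K\widehat g_{\rm lo}+\widehat w+\widehat d+V,
\]
where
\[
\sqrt{2\pi}\,V(s):=e^{-sk_1\delta}x_{k_1}-e^{-sk_2\delta}x_{k_2}+\sum_{k_1\le k<k_2}e^{-s(k+1)\delta}v_k(\delta).
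\]
Let $Z(\omega):=((\sigma_1+i\omega)I-A)^{-1}V(s)$. For each $\xi\in X$, Plancherel's theorem bounds the $L^2$ norm of $\omega\mapsto((\sigma_1+i\omega)I-A)^{-1}\xi$ by $C\|\xi\|$. Therefore \eqref{eq:alias} and \eqref{eq:sum} give
\begin{equation}\label{eq:Z}
\|Z\|_{L^2}\le C(\nu_{k_1}+\nu_{k_2}+\delta S).
\end{equation}

The equation for $\widehat y$ can now be written in either of the forms
\begin{align*}
(sI-A)(\widehat y-Z)&=\widehat w+K\widehat g_{\rm lo}+\widehat d+(\sigma_1-\sigma)Z,\\
(sI-A-K)(\widehat y-Z)&=\widehat w-K(\widehat y-\widehat g_{\rm lo})+\widehat d+(\sigma_1-\sigma)Z+KZ .
\end{align*}
We use the first with \eqref{eq:high} for $|\omega|>\Omega$, and the second with \eqref{eq:low} for $|\omega|\le\Omega$. By \eqref{eq:small}, we have $\|y-g_{\rm lo}-g_{\rm hi}\|_\sigma\le C\delta S$. Taking $L^2$ norms in $\omega$ and applying \eqref{eq:small}--\eqref{eq:Z}, we arrive at
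\[
r\|x\|_\sigma\le\|w\|_\sigma+C(\nu_{k_1}+\nu_{k_2}+\delta S).
\]
Since $\|w\|_\sigma\le L\|x\|_\sigma$ and $L<r$, it follows that
\begin{equation}\label{eq:xsigma}
\|x\|_\sigma\le C(\nu_{k_1}+\nu_{k_2}+\delta S).
\end{equation}

3. For $t$ in the $k$th block, \eqref{eq:short} yields
\[
\nu_{k+1}\le Ce^{-\sigma t}\|x(t)\|+C\delta\nu_k .
\]
We square this, integrate over the block, and sum over $k$. The result is $S\le C(\|x\|_\sigma+\nu_{k_1}+\delta S)$. Together with \eqref{eq:xsigma}, it gives
\[
S\le C(\nu_{k_1}+\nu_{k_2})+C\delta S .
\]
Choose $\delta_0$ with $C\delta_0\le1/2$. For $\delta\le\delta_0$, the last term is absorbed, and \eqref{eq:twosided} follows.
\end{proof}

\begin{theorem}\label{thm:suff}
Let Assumption~\ref{as} hold, let $0\le L<\min\{\rc,r_\infty\}$, and let $\tm>0$. Then $\delta$, $p$, and $N$ can be chosen so that the self-triggering mechanism {\rm(S1)--(S2)} has the following properties:
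\begin{enumerate}
\item[a)] Its inter-event times lie in $[\theta,\tm]$ for some $\theta>0$ independent of $x^0$ and $\phi$.
\item[b)] It tolerates $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\delta:=\min\{\delta_0,\tm\}$, and let $\Gamma_0$ be the constant of Lemma~\ref{lem:seq} for $H=C_0/\delta$. It depends on neither $p$ nor $N$. Choose $p$ with $\Gamma_0e^{-\gamma p\delta}\le1/2$, and then $N\ge\max\{2,p/\delta^3\}$.

a) In the $k$th block, the inter-event times lie between $\delta/(2Nn_{\alpha_k})$ and $\delta$. Since $\alpha_k\le N^{4p}$, they have a common positive lower bound.

b) Lemmas~\ref{lem:growth}, \ref{lem:seq}, and \ref{lem:key} show that $\|x(p\delta)\|\le\|x^0\|/2$. The class $\Phi_L$ is invariant under time shifts, so the norm is at least halved in every epoch. Within an epoch we use \eqref{eq:growth}. This gives exponential decay at the rate $(\log2)/(p\delta)$, uniformly in $x^0$ and $\phi$.
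\end{proof}

\begin{remark}[Size of $\theta$]
The value of $\theta$ in this proof is extremely small, and we do not propose (S1)--(S2) as a practical design. Theorem~\ref{thm:rules}~a) shows that a large ratio $\tm/\theta$ cannot be avoided in general.
\end{remark}

\subsection{Perturbations beyond the margin}

\begin{theorem}\label{thm:nec}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item[a)] If $L>r_\infty$, there is $D\in\mathcal B(X)$ with $\|D\|\le L$ and the following property. For $\phi(t,\xi)=D\xi$, there are no $\theta,\Gamma,\gamma>0$ such that every $x^0$ admits a sampling sequence satisfying $\inf_k(t_{k+1}-t_k)\ge\theta$ and \eqref{eq:ES}.
\item[b)] If $L>\rc$, there is $\tm>0$ such that no event-triggering mechanism with inter-event times at most $\tm$ tolerates $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Fix $L'\in(r_\infty,L)$. There are $s_n$ with $\re s_n\ge0$ and $|\im s_n|\to\infty$, and unit vectors $v_n\in\dom(A)$, such that $f_n:=(s_nI-A)v_n$ satisfies $\|f_n\|\le L'$. Passing to a subsequence, we may assume that $f_n$ converges weakly to some $f$.

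The vectors $q_n:=(s_nI-A-K)^{-1}f$ tend to $0$, because these resolvents are uniformly bounded and tend to $0$ on the dense set $\dom(A)$. Moreover,
\[
(s_nI-A)(v_n-q_n)=f_n-f-Kq_n,\qquad\limsup_{n\to\infty}\|f_n-f\|\le L' .
\]
After replacing $v_n$ by $(v_n-q_n)/\|v_n-q_n\|$, we may thus assume that $f_n\to0$ weakly and $\limsup\|f_n\|\le L'$. We also have $v_n\to0$ weakly, since
\[
s_n\langle v_n,y\rangle=\langle f_n,y\rangle+\langle v_n,A^*y\rangle
\]
is bounded for each $y\in\dom(A^*)$.

Given $\varepsilon\in(0,1)$, pass to a further subsequence such that
\[
\|f_n\|^2\le L'^2+\varepsilon,\qquad\sum_{l\ne n}\big(|\langle v_l,v_n\rangle|+|\langle f_l,f_n\rangle|\big)\le\varepsilon,
\]
where the sum runs over all pairs. For finite linear combinations,
\[
\Big\|\sum c_nf_n\Big\|^2\le\frac{L'^2+2\varepsilon}{1-\varepsilon}\Big\|\sum c_nv_n\Big\|^2 .
\]
Set $Dv_n:=f_n$, and $D:=0$ on the orthogonal complement of the $v_n$. For small $\varepsilon$, this defines an operator with $\|D\|\le L$. The generator $A_D:=A+D$ satisfies $A_Dv_n=s_nv_n$. Denote its semigroup by $T_D(t)$.

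Suppose that $\theta,\Gamma,\gamma$ exist, and fix $t>0$. The solution with $x^0=v_n$ is
\[
x(t)=e^{s_nt}v_n+z_n,\qquad z_n:=\int_0^tT_D(t-s)Kx(\underline s)\,ds .
\]
The step function $x(\underline s)$ is bounded by $\Gamma$ and has at most $t/\theta+1$ steps on $[0,t]$. Since $A_D\int_a^bT_D(s)\xi\,ds=T_D(b)\xi-T_D(a)\xi$, we have $z_n\in\dom(A)$ and $\|A_Dz_n\|\le C_t$, with $C_t$ independent of $n$.

There is $M_1$ such that $\|\lambda(\lambda I-A_D)^{-1}\|\le M_1$ for all large $\lambda>0$. Applying $I-\lambda(\lambda I-A_D)^{-1}$ to $x(t)$ gives
\[
(1+M_1)\Gamma e^{-\gamma t}\ge\Big|\frac{s_n}{s_n-\lambda}\Big|-\frac{M_1C_t}{\lambda}.
\]
Letting $n\to\infty$, then $\lambda\to\infty$, and then $t\to\infty$, we reach a contradiction.

b) Choose $s$ with $\re s\ge0$, a unit vector $v\in\dom(A)$, and $\tm>0$ such that
\[
\|(sI-A-K)v\|+\|K\|\,|s|\,\tm\le L .
\]
Let $\{t_k\}$ be the sequence that a given mechanism assigns to $x(t):=e^{st}v$. Then
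\[
w(t):=\dot x(t)-Ax(t)-Kx(\ut)=e^{st}(sI-A-K)v+K\big(x(t)-x(\ut)\big)
\]
satisfies $\|w(t)\|\le L\|x(t)\|$. Hence $\phi(t,\xi):=\langle\xi,x(t)\rangle w(t)/\|x(t)\|^2$ belongs to $\Phi_L$. The corresponding closed-loop solution from $v$ is $x$, which does not decay.
\end{proof}

Theorems~\ref{thm:suff} and \ref{thm:nec} together determine the margin.

\begin{theorem}\label{thm:margin}
Under Assumption~\ref{as}, $L_{\rm self}=L_{\rm event}=\min\{\rc,r_\infty\}$.
\end{theorem}

\begin{remark}[Values of $r_\infty$]
If $T(t)$ is analytic, then $r_\infty=\infty$, and the margin is $\rc$. If $A=A_0-\alpha I$, with $A_0$ unbounded and skew-adjoint and $\alpha\ge0$, then $r_\infty=\alpha$. In this case no feedback raises the margin above the natural damping $\alpha$. Whenever $r_\infty\le\rc$, Theorem~\ref{thm:nec}~a) shows that the formula stays exact if only time-invariant perturbations are admitted.
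\end{remark}

\begin{remark}[Compact feedback]
If $F$ is compact, then all three margins equal $\rc$. Indeed, $\|K(T(t)-I)\|\to0$ as $t\downarrow0$, a fact that also underlies \cite{WS1,WS2}. Under sampling with period $\delta$, \eqref{eq:short} therefore gives $\dot x=(A+K)x+w+d$, where $\|d(t)\|\le\varepsilon(\delta)\|x(\ut)\|$ and $\varepsilon(\delta)\to0$. For $L<\rc$, Steps 2 and 3 in the proof of Lemma~\ref{lem:key} apply with $y=x$, with \eqref{eq:low} used at all frequencies, and with the error $(\delta+\varepsilon(\delta))S$ in place of $\delta S$. Lemma~\ref{lem:seq} then shows that $L$ is tolerated for small $\delta$.

For comparison, Theorem~2.7 of \cite{WS2} requires $L<\gamma/\Gamma$, where $\Gamma e^{-\gamma t}$ bounds the closed-loop semigroup. One always has $\gamma/\Gamma\le\rc$.
\end{remark}

\section{Loss of margin for coupled transport equations}\label{sec:example}

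We now exhibit plants for which $L_{\rm time}$ is far smaller than $L_{\rm self}$. The construction uses a signal path that is absent in open loop and absent in closed loop, but present whenever the feedback acts only in part.

\subsection{Plant dynamics and impulse response}

Let $X=U=L^2(\mathbb T,\mathbb C^4)$, where $\mathbb T:=\mathbb R/2\pi\mathbb Z$ carries normalized measure and has the variable $\xi$. Let $\mathbf e_1,\dots,\mathbf e_4$ be the standard basis of $\mathbb C^4$, and set
\[
N_1:=\mathbf e_2\mathbf e_1^\top+\mathbf e_4\mathbf e_3^\top,\qquad
N_2:=\mathbf e_3\mathbf e_1^\top+\mathbf e_4\mathbf e_2^\top .
\]
These matrices have norm $1$ and square $0$. For $\Lambda\ge1$, define
\begin{equation}\label{eq:ex}
A:=\partial_\xi-I+\Lambda N_2,\qquad B:=I,\qquad F:=\Lambda(N_1-N_2),
\end{equation}
with $\dom(A):=H^1(\mathbb T,\mathbb C^4)$. Then $A+BF=\partial_\xi-I+\Lambda N_1$, so Assumption~\ref{as} holds.

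We write $x=(z_1,\dots,z_4)$. The destabilizing perturbations will have the form
\begin{equation}\label{eq:channel}
\phi(t,x)=\psi(t,z_4)\,\mathbf e_1,\qquad\psi:\mathbb R_+\times L^2(\mathbb T)\to L^2(\mathbb T).
\end{equation}
With $\mathcal D:=\partial_t-\partial_\xi+1$, the system then reads
\begin{align*}
\mathcal Dz_1&=\psi(t,z_4),&\mathcal Dz_3&=\Lambda\big(z_1(t)-z_1(\ut)\big),\\
\mathcal Dz_2&=\Lambda z_1(\ut),&\mathcal Dz_4&=\Lambda\big(z_2(t)-z_2(\ut)+z_3(\ut)\big).
\end{align*}

Consider a sampling sequence with inter-event times at most $\tau\le10^{-3}$, and a Fourier mode $e^{i\omega\xi}$ with $\omega\in\mathbb Z$. For $t\ge s$, put
\begin{gather*}
\mu(t,s):=e^{(1-i\omega)(t-\ut)}\,\mathbf 1_{\{\ut>s\}},\\
a(t,s):=\int_s^t\mu(u,s)\,du,\qquad b(t,s):=t-s-a(t,s),\\
G_\omega(t,s):=\int_s^t\Big(a(u,s)+\mu(u,s)\,(b-a)(\underline u,s)\Big)du ,
\end{gather*}
and let $a=b=0$ for $t<s$. We solve the unperturbed equations one after another. The response at time $t$ to an impulse in this mode at time $s$ is the matrix
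\begin{equation}\label{eq:response}
e^{(i\omega-1)(t-s)}\Big(I+\Lambda aN_1+\Lambda bN_2+\Lambda^2G_\omega\,\mathbf e_4\mathbf e_1^\top\Big).
\end{equation}
The response to the initial state has the same form, with $s=0$ and the indicator omitted.

\begin{lemma}\label{lem:G}
For $t\ge s$, we have $|a|\le2(t-s)$, $|b|\le3(t-s)$, and
\begin{align}
|G_\omega|&\le6(t-s)^2+10\tau(t-s),\label{eq:Gup}\\
\re G_\omega&\ge(\re a)(\re b)+(\im a)^2-10\tau(t-s).\label{eq:Glow}
\end{align}
\end{lemma}

\begin{proof}
The first two bounds follow from $|\mu|\le2$. We have $\partial_t(ab)=a+\mu(b-a)$ and $|\partial_t(b-a)|\le5$. Hence $|\partial_t(G_\omega-ab)|\le10\tau$, and so $|G_\omega-ab|\le10\tau(t-s)$. This gives \eqref{eq:Gup}. It also gives \eqref{eq:Glow}, because $\im b=-\im a$.
\end{proof}

Let $J_j:=[j,j+1/10]$. The next lemma passes a pulse from $J_j$ to $J_{j+1}$ through the term of size $\Lambda^2$ in \eqref{eq:response}, and changes the frequency at every pass.

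\begin{lemma}\label{lem:pulse}
Let $\eta\in(0,1]$ and $L\ge3280\,\eta^{-2}\Lambda^{-2}$. Consider an event-triggering mechanism with inter-event times at most $10^{-3}$. Suppose that there are $\omega_j\in\mathbb N_0$ with $\omega_{j+1}\ne\omega_j$ such that every sampling sequence of the mechanism satisfies
\begin{equation}\label{eq:eta}
\re G_{\omega_j}(t,s)\ge\eta\qquad\forall s\in J_j,\ \forall t\in J_{j+1},\ \forall j\in\mathbb N_0 .
\end{equation}
Then the closed loop has an unbounded solution for some $\phi\in\Phi_L$ that is linear in $x$ and has the form \eqref{eq:channel}.
\end{lemma}

\begin{proof}
Put $\rho:=1+40/\eta$, and define
\[
w(t):=\rho^je^{(i\omega_j-1)(t-j)}e^{i\omega_j\xi}\quad\text{for }t\in J_j,\qquad w(t):=0\quad\text{elsewhere}.
\]
Run the mechanism with the forcing $w(t)\mathbf e_1$ in place of $\phi$, starting from $x^0:=(2/L)e^{-i\xi}\mathbf e_4$. The initial state affects only the mode $\omega=-1$, and it ensures that $\|w(t)\|\le L\|z_4(t)\|$ on $J_0$.

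Let $t\in J_{j+1}$. By \eqref{eq:response}, the pulse on $J_l$, where $l\le j$, contributes
\[
\Lambda^2\rho^le^{(i\omega_l-1)(t-l)}e^{i\omega_l\xi}\int_{J_l}G_{\omega_l}(t,s)\,ds
\]
to $z_4(t)$. For $l=j$, its norm is at least $\Lambda^2\rho^je^{-1.1}\eta/10\ge\Lambda^2\rho^j\eta/40$. For $l<j$, its norm is at most $\Lambda^2\rho^l/2$, by \eqref{eq:Gup} and the bound $e^{-u}(6u^2+u/100)\le5$ for $u\ge0$. The earlier pulses together thus contribute at most
\[
\frac{\Lambda^2\rho^j}{2(\rho-1)}=\frac{\Lambda^2\rho^j\eta}{80}.
\]
The pulse on $J_{j+1}$ does not affect the mode $\omega_j$. Considering this mode alone, we obtain
\[
\|z_4(t)\|\ge\Lambda^2\rho^j\eta/80\qquad\forall t\in J_{j+1}.
\]

The solution is therefore unbounded. Since $80\rho/\eta\le3280\,\eta^{-2}$, we also have $\|w(t)\|\le\rho^{j+1}\le L\|z_4(t)\|$ on $J_{j+1}$. Set $\psi(t,\zeta):=\langle\zeta,z_4(t)\rangle w(t)/\|z_4(t)\|^2$ for $t\in\bigcup_jJ_j$, and $\psi:=0$ otherwise. This perturbation lies in $\Phi_L$ and produces the same solution.
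\end{proof}

\subsection{Time-triggered sampling}

\begin{theorem}\label{thm:gap}
For the system \eqref{eq:ex} with $\Lambda\ge1$, the following statements hold:
\begin{enumerate}
\item[a)] $(1+\Lambda)^{-1}\le L_{\rm self}=L_{\rm event}\le\Lambda^{-1}$.
\item[b)] Let $L\ge4\cdot10^5\Lambda^{-2}$. For every sampling sequence with inter-event times at most $10^{-3}$, there is $\phi\in\Phi_L$, linear in $x$ and of the form \eqref{eq:channel}, for which \eqref{eq:plant} has an unbounded solution.
\item[c)] $L_{\rm time}\asymp\Lambda^{-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) In the mode $\omega$, the inverse of $sI-A$ is $\zeta^{-1}I+\zeta^{-2}\Lambda N_2$, where $\zeta:=s+1-i\omega$. Its norm is at most $1+\Lambda$ for $\re s\ge0$, and at least $\Lambda$ for $s=i\omega$. The same is true of $A+BF$, with $N_1$ in place of $N_2$. Hence $\rc$ and $r_\infty$ both lie in $[(1+\Lambda)^{-1},\Lambda^{-1}]$, and Theorem~\ref{thm:margin} applies.

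b) Let $\tau:=10^{-3}$. On each unit interval, we find a frequency at which the feedback has half of its nominal effect. Define
\[
E_j(\omega):=\int_j^{j+1}\cos\big(\omega(t-\ut)\big)dt .
\]
Then $E_j(0)=1$ and $|E_j(\omega+1)-E_j(\omega)|\le\tau$. Since $[j,j+1]$ contains finitely many sampling times, $E_j(\omega)\to0$ as $\omega\to\infty$. Hence two consecutive integers $\omega\ge0$ satisfy $|E_j(\omega)-1/2|\le\tau$. Choose $\omega_j$ among them, different from $\omega_{j-1}$ if $j\ge1$.

Let $\omega=\omega_j$, $s\in J_j$, and $t\in J_{j+1}$. Removing the factor $e^{u-\underline u}$ and the indicator from the integral that defines $\re a$ changes it by at most $4\tau$. Replacing $[s,t]$ by $[j,j+1]$ changes it by at most a further $1/5$. Thus $|\re a-1/2|\le1/4$. Since $\re b\ge0.9-\re a$, \eqref{eq:Glow} gives
\[
\re G_{\omega_j}(t,s)\ge0.75\cdot0.15-11\tau\ge1/10 .
\]
Lemma~\ref{lem:pulse} with $\eta=1/10$ completes the proof of b).

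c) The upper bound follows from b). By Lemma~\ref{lem:G}, the matrices \eqref{eq:response} have norm at most $C\Lambda^2e^{-(t-s)/2}$, with an absolute constant $C$. Hence, whenever the inter-event times are at most $10^{-3}$,
\[
e^{t/2}\|x(t)\|\le C\Lambda^2\|x^0\|+C\Lambda^2L\int_0^te^{s/2}\|x(s)\|\,ds .
\]
By Gronwall's inequality, every $L<1/(2C\Lambda^2)$ is tolerated.
\end{proof}

The parameter $\Lambda$ can be removed by rescaling the components. This turns the unbounded ratio into an infinite one.

\begin{corollary}\label{cor:infinite}
Consider \eqref{eq:ex} with $\Lambda=1$, and admit only perturbations of the form \eqref{eq:channel}.
\begin{enumerate}
\item[a)] For every $L\ge0$ and $\tm>0$, there are $\theta,\Gamma,\gamma>0$ and a self-triggering mechanism with inter-event times in $[\theta,\tm]$ such that \eqref{eq:ES} holds for all $x^0$ and all such $\phi\in\Phi_L$.
\item[b)] For $L=4\cdot10^5$, every sampling sequence with inter-event times at most $10^{-3}$ has an unbounded solution for some such $\phi\in\Phi_L$.
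\end{enumerate}
\end{corollary}

\begin{proof}
Part b) is Theorem~\ref{thm:gap}~b). For a), the vector $(z_1,\Lambda z_2,\Lambda z_3,\Lambda^2z_4)$ solves the system with parameter $\Lambda$ and a perturbation in $\Phi_{L/\Lambda^2}$. Choose $\Lambda$ so large that $L/\Lambda^2<(1+\Lambda)^{-1}$, and apply Theorem~\ref{thm:suff}.
\end{proof}

\subsection{Narrow ranges of inter-event times and threshold rules}

Dependence on the state does not by itself restore the margin. We show this for mechanisms whose inter-event times are short and mutually comparable, and for the rule
\begin{equation}\label{eq:threshold}
t_{k+1}=\min\Big\{t_k+\tm,\ \inf\big\{t>t_k+h:\|x(t)-x(t_k)\|>\varepsilon\|x(t_k)\|\big\}\Big\},
\end{equation}
where $0<h<\tm$. Its periodic version \cite{HDT} tests the inequality only at multiples of $h$. Both rules were analyzed for compact feedback in \cite{WS2}.

\begin{theorem}\label{thm:rules}
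For the system \eqref{eq:ex} with $\Lambda\ge1$, the following statements hold:
\begin{enumerate}
\item[a)] Let $Q\ge1$ and $0<\tau\le1/(3200Q^2)$. No event-triggering mechanism with inter-event times in $[\tau/Q,\tau]$ tolerates $L=CQ^4\Lambda^{-2}$, where $C$ is an absolute constant.
\item[b)] There are $h_0>0$ and a time-invariant linear perturbation of norm $\Lambda^{-2}$ such that, for all $h<\min\{h_0,\tm\}$ and $\varepsilon\in[0,1]$, the rule \eqref{eq:threshold} and its periodic version have unbounded solutions.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Let $\omega_j$ alternate between $\lfloor1/\tau\rfloor$ and $\lfloor1/\tau\rfloor-1$, so that $\omega_j\tau\in[1/2,1]$. Take $\omega=\omega_j$, $s\in J_j$, and $t\in J_{j+1}$. Since $0\le\re\mu\le1+2\tau$, we have $0\le\re a\le2.2$ and $\re b\ge-2.2\tau$.

Next, $\im\mu\le0$, and the complete inter-event intervals in $(s,t)$ have total length at least $4/5$. On each of them, the mean of $u-\underline u$ is at least $\tau/(2Q)$. Using $\sin y\ge y/2$ on $[0,1]$, we obtain
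\[
|\im a|\ge\frac{\omega}{2}\cdot\frac{\tau}{2Q}\cdot\frac45\ge\frac1{10Q}.
\]
By \eqref{eq:Glow}, $\re G_\omega(t,s)\ge1/(100Q^2)-16\tau\ge1/(200Q^2)$. This holds for every sampling sequence of the mechanism, so Lemma~\ref{lem:pulse} applies.

b) Let $\kappa:=\int_0^1e^{-i\pi u}du=2/(i\pi)$. Choose $\vartheta\in\mathbb R$ such that $c:=2\kappa(1-\kappa)e^{i\vartheta}$ is positive. Then $c>4/\pi>1$. Set
\[
\phi(t,x):=Dx,\qquad D:=\Lambda^{-2}e^{i\vartheta}\mathbf e_1\mathbf e_4^\top .
\]
In the mode $\omega=\lfloor\pi/h\rfloor$, one hold interval of length $h$ multiplies the state by
\[
e^{i\omega h}\big(I+h(Y-I)+o(h)\big),\qquad Y:=\Lambda\kappa N_1+\Lambda(1-\kappa)N_2+D,
\]
as $h\downarrow0$. We have $Y^3\mathbf e_1=c\,\mathbf e_1$, and the vectors $\mathbf e_1$, $Y\mathbf e_1$, $Y^2\mathbf e_1$ are linearly independent. Hence $c^{1/3}>1$ is an eigenvalue of $Y$.

Since $e^{i\omega h}\to-1$, for small $h$ the one-step matrix has an eigenvalue $\zeta$ with $|\zeta|>1$ and $|\zeta-1|>1$. Start from a corresponding eigenvector. The threshold is then strictly exceeded at every time $t_k+h$. Thus both rules give $t_k=kh$, and $x(kh)=\zeta^kx^0$.
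\end{proof}

\section{Conclusion}

For bounded stabilizing feedback on a complex Hilbert space, we have determined the margin against time-varying Lipschitz perturbations under fast sampling with a positive minimum inter-event time. It equals $\min\{\rc,r_\infty\}$ for both event-triggering and self-triggering. With compact feedback, periodic sampling has the same margin. Without compactness, the margin of state-independent sampling can be smaller by an arbitrarily large factor. We have not determined the best minimum inter-event time for a given $L$, nor the margin of time-triggered sampling against time-invariant perturbations. Unbounded control operators also lie outside our results.

\begin{thebibliography}{99}

\bibitem{AN} S. Agmon and L. Nirenberg, Properties of solutions of ordinary differential equations in Banach space, \emph{Comm. Pure Appl. Math.} \textbf{16} (1963), 121--239.

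\bibitem{Anta} A. Anta and P. Tabuada, To sample or not to sample: Self-triggered control for nonlinear systems, \emph{IEEE Trans. Automat. Control} \textbf{55} (2010), 2030--2042.

\bibitem{AH} D. J. Antunes and J. P. Hespanha, Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate, arXiv:2310.17033.

\bibitem{BBELL} N. Baloul, L. Baudouin, S. Ervedoza, T. Liard and P. Lissy, Observer-based event-triggered control of infinite-dimensional linear systems, arXiv:2610.37069.

\bibitem{BBS} C. J. K. Batty, M. D. Blake and S. Srivastava, A non-analytic growth bound for Laplace transforms and semigroups of operators, \emph{Integral Equations Operator Theory} \textbf{45} (2003), 125--154.

\bibitem{BE} L. Baudouin and S. Ervedoza, Event triggered control and exponential stability for infinite dimensional linear systems, arXiv:2508.06144.

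\bibitem{HDT} W. P. M. H. Heemels, M. C. F. Donkers and A. R. Teel, Periodic event-triggered control for linear systems, \emph{IEEE Trans. Automat. Control} \textbf{58} (2013), 847--861.

\bibitem{HP} D. Hinrichsen and A. J. Pritchard, Stability radii of linear systems, \emph{Systems Control Lett.} \textbf{7} (1986), 1--10.

\bibitem{KM} R. Katz and A. Mironchenko, Sampled-data and event-triggered control of globally Lipschitz infinite-dimensional systems, arXiv:2503.23884.

\bibitem{LRT} H. Logemann, R. Rebarber and S. Townley, Stability of infinite-dimensional sampled-data systems, \emph{Trans. Amer. Math. Soc.} \textbf{355} (2003), 3301--3328.

\bibitem{PT} A. J. Pritchard and S. Townley, Robustness of linear systems, \emph{J. Differential Equations} \textbf{77} (1989), 254--286.

\bibitem{RT} R. Rebarber and S. Townley, Nonrobustness of closed-loop stability for infinite-dimensional systems under sample and hold, \emph{IEEE Trans. Automat. Control} \textbf{47} (2002), 1381--1385.

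\bibitem{SS} H. S. Shapiro and R. A. Silverman, Alias-free sampling of random noise, \emph{J. Soc. Indust. Appl. Math.} \textbf{8} (1960), 225--248.

\bibitem{Tabuada} P. Tabuada, Event-triggered real-time scheduling of stabilizing control tasks, \emph{IEEE Trans. Automat. Control} \textbf{52} (2007), 1680--1685.

\bibitem{Tao} T. Tao, Exploring the toolkit of Jean Bourgain, \emph{Bull. Amer. Math. Soc.} \textbf{58} (2021), 155--171.

\bibitem{WS1} M. Wakaiki and H. Sano, Event-triggered control of infinite-dimensional systems, arXiv:1801.05521.

\bibitem{WS2} M. Wakaiki and H. Sano, Stability analysis of infinite-dimensional event-triggered and self-triggered control systems with Lipschitz perturbations, arXiv:1911.12916.

\end{thebibliography}

\end{document}
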